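# Ockham Efficiency When Ties Are Never Broken

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ockham's razor recommends a simplest theory compatible with experience, but there may be several. Kelly and Mayo-Wilson (2010) showed that randomizing does not help a scientist who wants to minimize retractions. In their model the data eventually break every tie, so she can wait. We ask what happens if a tie may last forever and she must eventually choose. Randomizing can then reduce retractions exponentially, and the best way to randomize can be found exactly. If finitely many theories can be refuted one at a time, the minimax number of retractions is one less than the mean last-passage percolation time of the simplicity order. The efficient methods are the stalwart ones that obey a quantitative razor, which caps the chance of asserting each theory. In Duhem's problem with $d$ hypotheses, the best deterministic method retracts $2^d-1$ times in the worst case and the best stochastic method about $d\ln d$ times. Up to lower-order terms, the bounds extend to infinite questions and hold in all complexity classes at once.

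## 1 Introduction

When a prediction fails, one of the hypotheses used to derive it must go, but the failure does not say which (Duhem 1906). The scientist should give up no more than she must. That usually leaves her several equally simple options, and no experiment that separates them need ever be performed. How should she choose?

Efficiency arguments for Ockham's razor evaluate such choices by the retractions that nature can extract later (Schulte 1999, Luo and Schulte 2006, Kelly 2007; see also Genin and Kelly 2019). Kelly and Mayo-Wilson (2010) extended the argument to stochastic methods. They found that deterministic Ockham methods remain optimal, and concluded that inquiry differs from games like rock-paper-scissors. Their advice about ties is to suspend judgment. That advice is safe in their model, where the total evidence matches one of the theories exactly and every tie is temporary.

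Learning theorists have also studied evidence that matches none of the available theories. The aim there is to converge to a minimal theory that covers the evidence (Mukouchi 1994, Kobayashi and Yokomori 1995). The same standard governs the theory of diagnosis (Reiter 1987). Under it, waiting forever is failure. So we ask: "If ties among the simplest theories may be permanent, does a coin help, and how should it be weighted?"

The answer is as follows. Give each theory an independent, exponentially distributed weight, once and for all. At each stage, find the heaviest chain of increasingly complex, unrefuted theories, and assert its first member. We prove that this method is exactly minimax, both for expected retractions and for retractions in chance. We then derive Ockham's razor, stalwartness, and numerical bounds on the chances of tied theories from efficiency.

For a single tie the value is a harmonic sum familiar from online algorithms (Borodin, Linial, and Saks 1992). The general solution builds on an idea of Abernethy, Warmuth, and Yellin (2008). The appendix explains these connections.

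## 2 Empirical Questions

Let $E$ be a countable set of *effects*. A *question* is a nonempty, countable family $K$ of subsets of $E$, called *theories*. Thus each theory corresponds to one effect set, as in theorem 1 of Kelly and Mayo-Wilson. Write $x\le y$ for $x\subseteq y$, and call $x$ *simpler* than $y$ if $x<y$. Theories may be infinite, but we assume that only finitely many are simpler than any given one.

A *skeptical path*, or *path*, is a nonempty sequence of theories $x_0<\dots<x_k$. The *complexity* $c(y)$ is the largest $k$ for which such a path ends at $y$. The minimal members of a set $U\subseteq K$ are its *simplest* theories. They form the set $\min U$.

A *world* $w$ is an infinite sequence of finite sets of effects whose union $S_w$ is included in some theory. It is *exact* if $S_w$ is itself a theory. Kelly and Mayo-Wilson admit only exact worlds. An *input* $e$ is a finite initial segment $w|i$ of a world, and $e_-$ is $e$ without its last entry. Let $K_e$ be the set of theories that contain every effect in $e$. The others are *refuted*. Note that $K_e$ is upward closed in $K$.

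Define $K_w$ likewise, and call the members of $\min K_w$ *adequate* in $w$. An adequate theory predicts everything that is ever observed, and no rival does so with a proper subset of its predictions. In an exact world, only the true theory $S_w$ is adequate.

Say that $K$ is *piecemeal* if, whenever $x\in\min K_e$ and $K_e\ne\{x\}$, some effect belongs to every member of $K_e$ except $x$. Our lower bounds assume this property. Our upper bounds do not.

Every simplicity order $P$ occurs in a piecemeal question. For each $x\in P$, introduce an effect $a_x$, read as "$x$ and everything simpler is ruled out". Represent $y$ by $\{a_x:y\not\le x\}$. Inclusion among these sets reproduces the order, and if $x$ is simplest in $K_e$, then $a_x$ refutes $x$ alone. Call this the *canonical question* on $P$. Three cases are of special interest.

1. *Polynomial degree.* Here $P=\mathbb N$, and $a_n$ shows that the degree exceeds $n$.
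2. *Two orders.* Here $P=\mathbb N^2$, ordered coordinatewise. The law has two adjustable orders, such as the degrees of a numerator and a denominator.
3. *Duhem's problem.* Here $P$ consists of all subsets of $d$ hypotheses. Theory $x$ says that exactly the hypotheses in $x$ are false, and $a_x$ is a failed prediction of the remaining ones.

## 3 Stochastic Inquiry

A *method* $M$ is a family of random variables $M_e$ on one probability space. Their values are theories or the uninformative answer "?". Write $q_e(x)=\Pr(M_e=x)$. The method is *deterministic* if all these chances are 0 or 1. It is *convergent* if
$$\Pr(M_{w|i}\text{ is adequate in }w)\to1$$
in every world $w$. Convergence permits any behavior whatever in the short run.

Say that $M$ is *logically consistent* if $q_e(x)=0$ whenever $x\notin K_e$. It is *stalwart* at nonempty $e$ if, almost surely, $M_e=M_{e_-}$ whenever $M_{e_-}\in\min K_e$. It is *stalwart in chance* at $e$ if $q_e(x)\ge q_{e_-}(x)$ for all $x\in\min K_e$.

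The *expected retractions* and *retractions in chance* of $M$ in $w$ are
$$\rho(M,w)=\sum_{i\ge1}\sum_{x\in K}\Pr\big(M_{w|(i-1)}=x\ne M_{w|i}\big),$$
$$\hat\rho(M,w)=\sum_{i\ge1}\sum_{x\in K}\big(q_{w|(i-1)}(x)-q_{w|i}(x)\big)^+ .$$
Term by term, $\hat\rho\le\rho$. So we prove lower bounds for $\hat\rho$ and upper bounds for $\rho$. The loss *from $e$ onward* consists of the terms in which $i$ is at least the length of $e$.

Fix one of the two losses. A *competitor* of $M$ at $e$ is a convergent method with the same chances as $M$ at every proper initial segment of $e$. A convergent $M$ is *efficient* at $e$ if no competitor has smaller worst-case loss from $e$ onward, over the worlds extending $e$.

This definition departs from that of Kelly and Mayo-Wilson in two ways. We do not condition on past outputs, so nature knows the method but does not see the coin. We also take the worst case over all complexities together. Complexity classes return in section 6.

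## 4 The Heaviest Path Method

Let the *weights* $\xi_x$, for $x\in K$, be independent exponential variables of mean 1. The weight of a path is the sum of the weights of its members. For finite $U\subseteq K$, let $G(U)$ be the greatest weight of a path in $U$, with $G(\emptyset)=0$. Probabilists call $G(U)$ the *last-passage time* of $U$. For nonempty $U$, the heaviest path is almost surely unique. Define
$$L(U)=\mathbb E\,G(U),\qquad p_U(x)=\Pr(\text{the heaviest path in }U\text{ begins at }x).$$

For finite $K$, the *heaviest path method* $H$ asserts at $e$ the first member of the heaviest path in $K_e$. It uses the same weights at every input.

**Theorem 1 (value of inquiry)** *Let $K$ be finite.*

1. *$H$ is convergent, and $\rho(H,w)\le L(K)-1$ in every world.*
2. *If $K$ is piecemeal, every convergent $M$ has $\sup_w\hat\rho(M,w)\ge L(K)-1$, even when $w$ ranges only over exact worlds.*
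3. *If $K$ is piecemeal, the least worst-case loss of a convergent, deterministic method is $|K|-1$.*

All theorems are proved in section 10. Since $L(K)<|K|$ unless one path contains every theory, randomizing helps in every finite, piecemeal question that has two incomparable theories. For $m$ mutually incomparable theories, the value falls from $m-1$ to $\frac12+\dots+\frac1m$.

The upper bound rests on a balance. The chance that $H$ asserts a simplest theory equals the amount by which refuting that theory lowers $L$.

**Lemma 1 (balance)** *Let $U$ be finite and nonempty, and let $U'$ be a nonempty, upward closed subset of $U$.*

1. *If $x\in\min U$, then $p_U(x)=L(U)-L(U\setminus\{x\})>0$. Otherwise $p_U(x)=0$.*
2. *If $x\in U'$, then $p_U(x)\le p_{U'}(x)$.*
3. $\sum_{x\in U\setminus U'}p_U(x)\le L(U)-L(U')$.

**Proof:** A path that begins outside $\min U$ can be made heavier by prefixing a simpler theory. Now let $x\in\min U$. Put $X=G(\{y\in U:y>x\})$ and $Y=G(U\setminus\{x\})$. Then $X\le Y$, the pair $(X,Y)$ is independent of $\xi_x$, and
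$$G(U)-Y=(\xi_x-(Y-X))^+ .$$
The heaviest path begins at $x$ just when this quantity is positive. For $t\ge0$ we have $\mathbb E(\xi_x-t)^+=\exp(-t)=\Pr(\xi_x>t)$. Conditioning on $Y-X$ gives 1.

If the heaviest path in $U$ begins at $x\in U'$, then it lies wholly in $U'$ and is heaviest there. That gives 2.

For 3, list $(\min U)\setminus U'$ as $x_1,\dots,x_k$, and put $U_j=U\setminus\{x_1,\dots,x_j\}$. By 1 and 2, $p_U(x_j)\le L(U_{j-1})-L(U_j)$. Sum over $j$ and use $U_k\supseteq U'$. $\dashv$

For the lower bound, nature waits until the method commits itself. She then refutes a theory that has received at least about its share of the chance.

**Lemma 2 (forcing)** *Let $K$ be piecemeal and $M$ convergent. Let $A\subseteq K$ be finite and downward closed, let $B=A\cap K_e$ be nonempty, and let $\varepsilon>0$. There is an exact world $w$ extending $e$, with $S_w$ maximal in $A$, in which the retractions in chance of members of $K_e$ at stages after $e$ total at least $L(B)-1-\varepsilon$. If $M$ is deterministic, the total can be made at least $|B|-1$.*

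**Proof:** Fix $0<\eta<1/2$. We extend the input in rounds. Write $e'$ for the current input and $B'=A\cap K_{e'}$. Since $A$ is downward closed, $\min B'=A\cap\min K_{e'}$.

Suppose $|B'|\ge2$. Append empty sets until $M$ gives $\min K_{e'}$ chance greater than $1-\eta$. This must happen, because $M$ converges in the world in which no more effects appear. There are two cases.

(i) Suppose $(\min K_{e'})\setminus A$ has chance greater than $\eta$. Then so does some finite subset of it. Refute exactly that subset.

(ii) Otherwise $\min B'$ has chance at least $1-2\eta$. Since $p_{B'}$ sums to 1, some $x\in\min B'$ satisfies
$$q_{e'}(x)\ge(1-2\eta)\,p_{B'}(x)=(1-2\eta)\big(L(B')-L(B'\setminus\{x\})\big).$$
Refute exactly $x$.

Credit each refuted theory with its chance just before refutation. Stop when $|B'|=1$ or when the total credit reaches $|B|$. Rounds of the first kind earn more than $\eta$, and rounds of the second kind shrink $B'$, so the process stops.

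If it stops with $|B'|=1$, the displayed inequalities telescope to a credit of at least $(1-2\eta)(L(B)-1)$. Otherwise the credit is at least $|B|\ge L(B)$. If $M$ is deterministic, each round earns 1 and removes at most one member of $B'$, so the credit is at least $|B|-1$.

Choose $y$ maximal in $A$ and at or above some member of $B'$. Then $y$ is unrefuted. Present all its effects to obtain $w$. By convergence, the chance of each credited theory tends to 0 in $w$, so its retractions in chance are at least its credit. Finally, take $\eta$ small. $\dashv$

When ties are temporary, worst-case retractions depend on the length of the skeptical paths. Now the number of paths matters as well.

**Lemma 3 (counting paths)** *Let $U$ be finite and nonempty. Suppose that its longest path has $h$ members and that it has $N$ maximal paths. Then*
$$\max(h,\ln N)\le L(U)\le\big(\sqrt h+\sqrt{\ln N}\big)^2 .$$

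The proof is in section 10. The bounds determine $L(U)$ within a factor of four, and asymptotically when $\ln N$ is much larger than $h$.

## 5 Quantitative Ockham Efficiency Theorem

Say that $M$ satisfies the *quantitative razor* at $e$ if
$$q_e(x)\le p_{K_e}(x)\quad\text{for every theory }x .$$
The cap is 0 for a theory that is not simplest and 1 for a uniquely simplest theory. So, when there is no tie, this is the razor of Kelly and Mayo-Wilson. When there is a tie, it says how far each contender may be favored. Suspending judgment always satisfies it.

**Theorem 2 (quantitative Ockham efficiency theorem)** *Let $K$ be finite and piecemeal, and let $M$ be convergent and logically consistent. For expected retractions, the following are equivalent:*

1. *$M$ is stalwart and satisfies the quantitative razor at every input;*
2. *$M$ is efficient at every input.*

*The same holds for retractions in chance, with stalwartness in chance in place of stalwartness.*

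The caps sum to 1. Hence, if the data stall at $e$, the chances of every such efficient method converge to $p_{K_e}$. Efficiency thus singles out one distribution over the tied theories, and it depends on the simplicity order alone.

For example, take three incomparable theories $x,y,z$ and a fourth theory $x'$ above $x$ only. The value is $13/9$, against 3 for deterministic methods. The chances of $x,y,z$ are $11/18$, $7/36$, $7/36$. Theory $x$ is favored because refuting it uses up more of nature's power to force later retractions.

If $z$ is refuted, the chance of $x$ becomes $3/4$. Conditioning the old chances on the refutation would give $22/29$. So efficient chances are not updated by conditioning on the set of surviving theories.

## 6 Efficiency by Complexity Class

In an infinite, piecemeal question the overall worst case is infinite, and one wants bounds that grow with the complexity of the truth. No method need be exactly best in every class. In the order consisting of $x<x'$ and $y$, a fair coin between $x$ and $y$ is best for complexity 0, whereas odds of three to one are best overall. The next theorem shows that such conflicts affect only lower-order terms.

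A *budget* is a function $b:K\to[0,\infty)$. Let $A_t$ be the downward closure of $\{y:b(y)\le t\}$. Call $b$ *sufficient* if, for all $t\ge0$, the set $A_t$ is finite and $L(A_t)\le t+1$. Put
$$f(t)=\Big(\sqrt t+\sqrt{2\ln(t+1)}\Big)^2=t+O\big(\sqrt{t\ln t}\big).$$

**Theorem 3 (retraction budgets)** *Let $K$ be any question and $b$ any budget.*

1. *If $K$ is piecemeal and some convergent $M$ has $\hat\rho(M,w)\le b(S_w)$ in every exact world, then $b$ is sufficient.*
2. *If $b$ is sufficient, then some convergent, stalwart $M$ always asserts a simplest theory and has $\rho(M,w)\le f(b(y)+2)$ whenever $y\in K_w$.*

**Corollary 1 (all complexities at once)** *Let $K$ be piecemeal, and suppose that each set $K_{\le n}=\{y:c(y)\le n\}$ is finite. Put $v_n=L(K_{\le n})-1$. Over the worlds in which some member of $K_{\le n}$ is adequate, every convergent method has worst-case loss at least $v_n$. A single method has worst-case loss at most $f(v_n+2)$ for all $n$.*

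**Proof:** The lower bound is lemma 2 with $A=K_{\le n}$. For the upper bound, put $b(y)=v_{c(y)}$. Since $v_n$ is nondecreasing and $b(y)\ge c(y)$, each nonempty $A_t$ is some $K_{\le n}$ with $v_n\le t$. So $b$ is sufficient. $\dashv$

## 7 Two Applications

**Theorem 4 (Duhem's problem)** *In Duhem's problem, consider the worlds in which some adequate theory rejects at most $k$ of the $d$ hypotheses, where $1\le k\le d$.*

1. *The least worst-case loss of a convergent, deterministic method is $\sum_{j=1}^k\binom dj$.*
2. *The least worst-case loss of a convergent method is $(1+o(1))\,k\ln d$ as $d\to\infty$, uniformly in $k$. One method attains this for all $k$.*
3. *For $k=d$, a method that is always uniformly distributed on the simplest theories has worst-case loss at least $(2^d-1)/d$.*
4. *For $k=d$, a method that always asserts an unrefuted theory rejecting the fewest hypotheses has worst-case loss at least $(1/2-o(1))\,d^2$.*

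If only exact worlds are possible, a scientist who waits out every tie retracts at most $k$ times. So permanent ties cost a factor of about $\ln d$ when the coin is weighted properly. By 3, the weighting is essential, since indifference is exponentially costly. By 4, it is also costly to replace the simplicity order by a count of rejected hypotheses.

With two orders, the achievable linear bounds can be determined completely.

**Theorem 5 (two orders)** *In the canonical question on $\mathbb N^2$, the following are equivalent for $\alpha,\beta>0$:*

1. $1/\alpha+1/\beta\le1$;
2. *some convergent $M$ has $\rho(M,w)\le\alpha m+\beta n$ whenever $(m,n)\in K_w$;*
3. *for some convergent $M$ and constant $\kappa$, we have $\hat\rho(M,w)\le\alpha m+\beta n+\kappa$ whenever $w$ is exact with true theory $(m,n)$.*

*For each $(m,n)$, every convergent, deterministic method retracts at least $mn+m+n$ times in some exact world with true theory $(m,n)$.*

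In particular, one stochastic method has expected retractions at most twice the complexity of the truth, in every exact world. The factor two cannot be lowered.

## 8 Conclusion and Future Directions

Randomizing is useless in the model of Kelly and Mayo-Wilson because every tie can be waited out. Once ties may be permanent, it can save exponentially many retractions. The efficiency argument for Ockham's razor survives the change, and it now constrains the choice among equally simple theories as well.

Three matters remain open. First, if a question is not piecemeal, $L(K)-1$ is only an upper bound, and the value depends on which theories must be refuted together. Second, we have not treated theories that correspond to several effect sets. Third, we have not counted errors or the times of retractions.

## 9 Appendix: Comparison with Online Learning

Randomization is known to help against an environment that cannot see the coin. Examples include task systems (Borodin, Linial, and Saks 1992) and learning with hypotheses from a prescribed class (Maass 1991; for recent bounds, Chase and Mehalel 2026). Choosing a leader after one exponential perturbation is the device of Kalai and Vempala (2005). In the present game the acceptable answers are the minimal survivors, and a refutation can create new ones.

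The closest precedent is the work of Abernethy, Warmuth, and Yellin (2008) and Abernethy and Warmuth (2010) on adversaries with budgets. They obtain minimax strategies from differences in the expected duration of random play. Our $L$ is such a duration, and we owe that idea to them. The additional fact needed here is that the differences are the chances with which theories head one fixed, random ranking. A method can therefore follow them without ever retracting an unrefuted theory.

Random play is optimal for nature here too, if the scientist must assert a simplest theory at every stage. Let $K$ be finite and piecemeal, and let nature refute a uniformly chosen simplest theory until one theory is left. When $m$ theories are tied, the scientist's answer is refuted with chance $1/m$. By lemma 1, the expected drop in $L$ is also $1/m$. So every such method expects at least $L(K)-1$ retractions, and this strategy forms an equilibrium with $H$. On a rectangle in $\mathbb N^2$, it is the jump chain of the corner growth process.

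Lemma 5 below is an exponential version, for this process, of a variance bound of Aldous (2016). The random field used for theorem 5 is the standard stationary last-passage model (Balázs, Cator, and Seppäläinen 2006, section 4).

## 10 Proofs

Lemmas 3, 4, and 5 are proved after the theorems.

**Proof of theorem 1:** Since $K$ is finite, $K_{w|i}=K_w$ for large $i$. So $H$ converges. If the first member of the heaviest path survives, the whole path survives and remains heaviest. So $H$ retracts only refuted theories. By lemma 1, a step from $U$ to $U'$ costs at most $L(U)-L(U')$. These costs telescope, and $L\ge1$ on nonempty sets, which gives 1.

Lemma 2, with $A=K$ and $e$ empty, gives 2 and the lower bound in 3. For the upper bound in 3, list $K$ in an order extending $<$, and assert the first unrefuted theory. $\dashv$

**Proof of theorem 2:** Fix either loss and the corresponding form of stalwartness. Put $r_e=\sum_{x\notin K_e}q_{e_-}(x)$, with $r_e=0$ for empty $e$, and put
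$$v_e=r_e+L(K_e)-1 .$$

*Lower bound.* In every world extending $e$, a competitor at $e$ drives the chance of each theory outside $K_e$ to 0. That costs at least $r_e$ from $e$ onward. Lemma 2, with $A=K$, adds nearly $L(K_e)-1$ for theories inside $K_e$. So every competitor has worst-case loss at least $v_e$.

*Upper bound.* Suppose a method satisfies the razor at $e_-$, and both principles at $e$ and all its extensions. Then it asserts only simplest theories. A simplest theory that survives remains simplest, so only refuted theories contribute to the loss. The step to $e$ costs $r_e$. By lemma 1 and the razor, the later steps cost at most $L(K_e)-1$ in total. Hence 1 implies 2.

*Converse.* Suppose 1 fails, and let $e$ be a shortest input at which it does. We first build a competitor $M'$ with loss at most $v_e$. If $e$ is empty, take $H$. Otherwise, let $M'$ agree with $M$ on proper initial segments of $e$.

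At any other input $e'$, proceed recursively. Let $q'$ be the chances of $M'$ at $e'_-$, which satisfy the razor by induction. Keep the previous answer if it belongs to $K_{e'}$. If it does not, draw $x\in K_{e'}$ afresh, with chance proportional to $p_{K_{e'}}(x)-q'(x)$. These numbers are nonnegative by lemma 1, and their sum is the chance that a draw is needed. Thus the chances of $M'$ at $e'$ are exactly $p_{K_{e'}}$. So $M'$ converges, and the upper bound applies to it.

It remains to show that the worst-case loss of $M$ exceeds $v_e$. In each of the following cases, theories outside $K_e$ contribute $r_e$, and $\delta>0$.

(i) Stalwartness fails at $e$. Then some member of $K_e$ contributes $\delta$ at $e$ itself. Lemma 2 adds nearly $L(K_e)-1$ at later stages.

(ii) Some $x\in K_e\setminus\min K_e$ has $q_e(x)=\delta$. By convergence, appending enough empty sets brings the chance of $x$ below $\delta/2$, at a cost of at least $\delta/2$. Apply lemma 2 from there.

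(iii) Some $x\in\min K_e$ has $q_e(x)=p_{K_e}(x)+\delta$. Then $p_{K_e}(x)<1$, so $K_e\ne\{x\}$. Refute exactly $x$, and then apply lemma 2. Theory $x$ contributes at least $q_e(x)$, and the other members of $K_e$ contribute nearly $L(K_e\setminus\{x\})-1$. By lemma 1, the sum is nearly $L(K_e)-1+\delta$.

Since $M$ is logically consistent, these cases are exhaustive. In each, the error $\varepsilon$ in lemma 2 can be taken below $\delta/2$. So $M$ is not efficient at $e$. $\dashv$

**Proof of theorem 3:** For 1, let $F$ be a finite, nonempty set of theories with budget at most $t$, and let $A$ be its downward closure. Then $A$ is finite and its maximal members lie in $F$. By lemma 2, $L(A)\le t+1$. Paths with one member show that $L(A)\ge1+\frac12+\dots+\frac1{|A|}$. So the size of $F$ is bounded, and we may take $F=\{y:b(y)\le t\}$ if that set is nonempty. Then $A=A_t$.

For 2, let $j(y)$ be the least integer $j\ge1$ with $y\in A_{j-1}$. Then $j(y)\le b(y)+2$. Define the *net weight* of a path ending at $y$ to be its weight minus $f(j(y))$. Such a path lies in $A_{j(y)-1}$. So its net weight is at most $Y_{j(y)}$, where $Y_j=G(A_{j-1})-f(j)$.

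Put $u=2\ln(j+1)$, $s=\sqrt{u/j}$, and $t=s/(1+s)$. Then $tf(j)=sj+u$. Since $L(A_{j-1})\le j$, lemma 5 gives
$$\mathbb E\exp(tY_j)\le(1+s)^j\exp(-sj-u)\le(j+1)^{-2}.$$

This has two consequences. First, $\Pr(Y_j>-a)\le\exp(a)(j+1)^{-2}$ for each $a\ge0$. By the Borel–Cantelli lemma, almost surely only finitely many paths have net weight above any given level. Second, $z^+\le\exp(tz-1)/t$ for all real $z$, and $1/t\le1+\sqrt j$. Hence
$$\sum_{j\ge1}\mathbb E\,Y_j^+\le\exp(-1)\sum_{i\ge2}\big(i^{-2}+i^{-3/2}\big)<1 .$$

Let $Z(x)$ be the greatest net weight of a path beginning at $x$. We check the conditions of lemma 4. The required maxima exist by the first consequence. Distinct paths almost surely have distinct net weights, and prefixing a simpler theory increases net weight. So (Z1) holds. We have $\mathbb E(\max_KZ)^+\le1$ by the second consequence, and $Z(y)\ge\xi_y-f(j(y))$. So (Z2) holds. Finally, $Z(x)-\xi_x$ and all the $Z(y)$ with $y\not\le x$ are functions of the weights other than $\xi_x$. So (Z3) holds.

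Lemma 4 now gives $\rho(M,w)\le1-(1-f(j(y)))\le f(b(y)+2)$. $\dashv$

**Proof of theorem 4:** For 1, apply lemma 2 with $A=K_{\le k}$. The bound is attained by listing the subsets in order of size and asserting the first unrefuted one.

For 2, the order $K_{\le k}$ has $h=k+1$ and $N=d(d-1)\cdots(d-k+1)$. Since $N\ge(d!)^{k/d}$, we have $k(\ln d-1)\le\ln N\le k\ln d$. By lemma 3, $v_k=(1+o(1))\,k\ln d$, uniformly in $k$. Apply corollary 1.

For 3, read subsets as binary numerals, and refute $0,1,\dots,2^d-2$ in turn. When the survivors are the numerals $s\ge t$, the set $t$ is simplest, so it can be refuted alone. Each other survivor includes a set consisting of one position absent from $t$ together with all higher positions present in $t$. So at most $d$ theories are simplest if $t\ge1$, and only one is if $t=0$. Each refutation therefore costs at least $1/d$.

For 4, always refute a most probable survivor of least size. If $m$ sets of that size remain, the cost is at least $1/m$. The total is at least $\sum_{j<d}\ln\binom dj$. By Stirling's formula, this is asymptotic to
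$$d^2\int_0^1\big(-u\ln u-(1-u)\ln(1-u)\big)\,du=d^2/2.\quad\dashv$$

**Proof of theorem 5:** Let $R_{m,n}$ be the rectangle of theories $x\le(m,n)$. Its only maximal member is $(m,n)$, so lemma 2 gives the deterministic bound. Clearly 2 implies 3.

Assume 3. By lemma 2, $L(R_{m,n})-1\le\alpha m+\beta n+\kappa$. We use the theorem of Rost (1981): for positive integers $m,n$, almost surely
$$G(R_{km,kn})/k\to(\sqrt m+\sqrt n)^2\quad\text{as }k\to\infty .$$
By Fatou's lemma, $(\sqrt m+\sqrt n)^2\le\alpha m+\beta n$. Homogeneity and continuity extend this to all positive reals. Taking $m=\alpha^{-2}$ and $n=\beta^{-2}$ gives 1.

Assume 1. Decreasing $\alpha$ and $\beta$ if necessary, suppose $1/\alpha+1/\beta=1$. Let $I,J$ be independent exponential variables with means $\alpha,\beta$. By lack of memory, $\min(I,J)$ is exponential with mean 1 and independent of $I-J$. Hence, if $\xi$ is an independent weight,
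$$\big(\xi+(I-J)^+,\ \xi+(J-I)^+\big)\ \text{ has the same law as }(I,J).\tag{$*$}$$

Write $x^\to=x+(1,0)$ and $x^\uparrow=x+(0,1)$. Let $D_k$ be the diagonal $m+n=k$. Take mutually independent variables $I_x,J_x$ for $x\in D_k$, with the laws of $I,J$, and independent weights $\xi_x$ below $D_k$. Working downward, put
$$I_x=\xi_x+(I_{x^\uparrow}-J_{x^\to})^+,\qquad J_x=\xi_x+(J_{x^\to}-I_{x^\uparrow})^+ .$$
Different points of $D_{k-1}$ use disjoint sets of variables. By $(*)$, the $I_x,J_x$ on $D_{k-1}$ are again mutually independent with the same laws. They are also independent of the weights below $D_{k-1}$. So the constructions for different $k$ are consistent, and Kolmogorov's extension theorem yields such variables on all of $\mathbb N^2$.

Since $I_x+J_{x^\to}=J_x+I_{x^\uparrow}$, there is a unique $Z$ with $Z(0,0)=0$, $Z(x)-Z(x^\to)=I_x$, and $Z(x)-Z(x^\uparrow)=J_x$. It is strictly decreasing, and it satisfies
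$$Z(x)=\xi_x+\max\big(Z(x^\to),Z(x^\uparrow)\big),\qquad \mathbb E\,Z(m,n)=-\alpha m-\beta n .$$

We check the conditions of lemma 4. Since $\max_KZ=0$, (Z2) holds. For $y$ below $D_k$, the recursion expresses $Z(y)-Z(k,0)$ in terms of the $I,J$ variables on $D_k$ and the weights $\xi_z$ with $z\ge y$ below $D_k$. If $y\not\le x$, this expression omits $\xi_x$. So does the expression for $Z(x)-\xi_x-Z(k,0)$. Taking $k$ large proves (Z3) for each finite family of such $y$, which suffices.

Of two distinct theories, at least one is not below the other, so (Z3) shows that they almost surely have distinct scores. A nonempty subset of $\mathbb N^2$ has finitely many minimal members, so the required maxima exist. Thus (Z1) holds, and lemma 4 gives 2. $\dashv$

**Proof of lemma 3:** A longest path has expected weight $h$, so $L(U)\ge h$.

We prove $L(U)\ge\ln N(U)$ by induction, putting $N(\emptyset)=1$. For $x\in\min U$, let $U_x=\{y\in U:y>x\}$. Then
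$$N(U)=\sum_xN(U_x),\qquad G(U)=\max_x\big(\xi_x+G(U_x)\big).$$
The weights of the simplest theories are jointly independent of the $G(U_x)$. So Jensen's inequality and induction give $L(U)\ge\mathbb E\max_x(\xi_x+\ln N(U_x))$.

A standard Gumbel variable, with distribution function $\exp(-\exp(-t))$, is stochastically smaller than a weight and has positive mean. Replace the weights by independent Gumbel variables. The maximum is then distributed as one Gumbel variable plus $\ln\sum_xN(U_x)$. Hence $L(U)\ge\ln N(U)$.

For the upper bound, let $s>0$ and $t=s/(1+s)$. Summing over maximal paths gives
$$\exp(tL(U))\le\mathbb E\exp(tG(U))\le N(1+s)^h\le N\exp(sh).$$
Thus $L(U)\le(1+s)(h+s^{-1}\ln N)$. Take the infimum over $s$. $\dashv$

**Lemma 4 (random rankings)** *Let $Z$ be a random real function on $K$ with the following properties.*

*(Z1) Almost surely, $Z$ is injective, is strictly decreasing in the simplicity order, and attains a maximum on every nonempty, upward closed set.*

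*(Z2) Each $Z(y)$ is integrable, and so is $\max_KZ$.*

*(Z3) For each $x$, some exponential variable $\xi_x$ of mean 1 is independent of the family $\big(Z(y)-Z(x)+\xi_x\big)_{y\not\le x}$.*

*Let $M_e$ maximize $Z$ over $K_e$. Then $M$ is convergent and stalwart, always asserts a simplest theory, and satisfies*
$$\rho(M,w)\le\mathbb E\big(\max\nolimits_KZ-Z(y)\big)\quad\text{for every }y\in K_w .$$

**Proof:** By (Z1), $M$ asserts simplest theories and retracts only refuted ones. Write $V(U)=\max_UZ$, and consider a step from $U$ to $U'$.

Let $x\in(\min U)\setminus U'$. The set $U\setminus\{x\}$ is nonempty and upward closed, and none of its members is below $x$. So
$$V(U)-V(U\setminus\{x\})=(\xi_x-Y)^+,$$
where $Y=V(U\setminus\{x\})-Z(x)+\xi_x$ is independent of $\xi_x$. For every real $t$ we have $\Pr(\xi_x>t)\le\mathbb E(\xi_x-t)^+$. Hence the chance that $M$ asserts $x$ before the step is at most $\mathbb E\big(V(U)-V(U\setminus\{x\})\big)$.

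At most one $x$ makes this difference positive, and the difference is at most $V(U)-V(U')$. So the chance of a retraction at the step is at most $\mathbb E\,V(U)-\mathbb E\,V(U')$. Telescope, and use $V(K_{w|i})\ge Z(y)$.

The bound is finite, so $M$ almost surely settles on one theory in $w$. That theory is never refuted, and it is simplest in some $K_{w|i}\supseteq K_w$. Hence it is adequate. $\dashv$

**Lemma 5 (exponential moments)** *For finite $U$ and $0<t<1$,*
$$\mathbb E\exp(tG(U))\le(1-t)^{-L(U)} .$$

**Proof:** Use induction on $|U|$. The empty case is trivial. Suppose $U$ has $m$ simplest members. Let $\tau$ be the least of their weights, attained at $X$. Then $\tau$ is exponential with mean $1/m$, and $X$ is uniform and independent of $\tau$.

Subtract $\tau$ from the weight of each simplest theory. Every maximal path contains exactly one of them, so $G(U)$ falls by $\tau$. Now $X$ has weight 0. Given $(\tau,X)$, the other weights are again independent exponential variables of mean 1. Therefore, by induction and lemma 1,
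$$\mathbb E\exp(tG(U))=\frac1{m-t}\sum_{x\in\min U}\mathbb E\exp\big(tG(U\setminus\{x\})\big)\le\frac{(1-t)^{-L(U)}}{m-t}\sum_{x\in\min U}(1-t)^{p_U(x)} .$$
Since $(1-t)^p\le1-tp$ for $0\le p\le1$, the last sum is at most $m-t$. $\dashv$
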